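# Disordered wires in a weak magnetic field: Absence of two-scale localization in the Brownian motion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an isotropic white-noise wire with $N\ge2$ channels. Time reversal symmetry is broken by a Dyson Brownian motion of rate $0<\varphi\le1$ in the forward scattering, and the crossover parameter is $\lambda=(N^2-1)\varphi$. We prove that the averaged conductance and the averaged density correlator of the eigenfunctions decay with the same rate $\theta$. In our units the orthogonal rate is $1/2$, and the unitary rate of a thick wire is $1/4$. Uniformly in $N$, the difference $\theta-1/4$ is of order $(1+\lambda)^{-1/2}$, and $1/2-\theta\sim\lambda\ln^2\lambda/96$ as $\lambda\to0$. We also bound the correlator at every distance, with constants independent of $N$. In this model, these results disprove the prediction of Kolesnikov and Efetov that an arbitrarily weak field gives the far tails their unitary decay.

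**Contents.** I. Introduction. II. Brownian motion ensemble for a wire and decay of the averages. III. Brownian motion time and magnetic field. IV. Validity and limits of the results. Appendices A–C.

## I. Introduction

Frahm and Pichard [1] solved the orthogonal to unitary crossover of Dyson's Brownian motion ensemble [2] for the transmission eigenvalues of a quantum dot. In their solution, unitary statistics are present on sufficiently fine scales after any positive Brownian motion time. An insulator has exponentially small transmission eigenvalues and exponentially small wave function tails. It is therefore natural to ask whether those tails also become unitary at once.

The two ends of the crossover are well understood: breaking time reversal symmetry doubles the localization length of a thick wire [3,4]. Using the supersymmetric $\sigma$-model, Kolesnikov and Efetov [5] predicted *two-scale localization* in between. The averaged density correlator of the eigenfunctions would first decay with the orthogonal length, and then with the unitary length, however weak the field.

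Schomerus and Beenakker [6] found no such effect in simulations of the transmission, nor did Weiss, Kottos and Geisel [7] for wave packets. Kolesnikov and Efetov [8] answered that the transmission of an open wire is insensitive to the effect, which concerns the states of a closed wire. A smooth crossover of an averaged localization length was obtained in [9]. Since the averages are governed by rare samples, neither finite simulations nor Lyapunov exponents (see [10] for recent exact results) decide the question. We know of no earlier proof in either direction.

We settle the question for the Dorokhov–Mello–Pereyra–Kumar (DMPK) wire [11,12], with the symmetry broken by Dyson's Brownian motion. Open and closed wires have the same decay rate. This rate leaves its orthogonal value continuously, and stays above the unitary value at every finite $\lambda$. The estimates are uniform in $N$, so they cover the thick-wire limit for which the prediction was made.

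Several tools are classical. Moment exponents are principal eigenvalues [13]. Eigenfunction sums are evaluated by spectral averaging, as in [14], and fractional moments are used as in [15]. The weak-field singularity arises from a power-law tail, as in the problem of Derrida and Hilhorst [16]. The new ingredient is a nearly closed system of equations, with coefficients independent of $N$, for three quantities that measure the loss of reciprocity.

Section II states and proves the results, with three technical steps placed in the appendices. Section III relates $\lambda$ to a uniform magnetic field, and Section IV discusses the scope.

## II. Brownian motion ensemble for a wire and decay of the averages

### A. Model and results

Let $\psi=(\psi_+,\psi_-)\in\mathbb C^N\oplus\mathbb C^N$ be the right and left moving amplitudes, and let $\sigma={\rm diag}(1,-1)$. At energy $E$ they obey the Stratonovich equation

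$$d\psi=iE\sigma\psi\,dx+\begin{pmatrix}i\,dh_+&dz\\ d\bar z&i\,dh_-\end{pmatrix}\circ\psi. \tag{2.1}$$

Here $z=z^T$ and $h_\pm=h_\pm^\dagger$ are independent matrix Brownian motions, with

$$\langle dz_{ij}\,d\bar z_{kl}\rangle=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})dx,\qquad \langle dz_{ij}\,dz_{kl}\rangle=0,\qquad \langle dh_{ij}\,dh_{kl}\rangle=\varphi\,\delta_{il}\delta_{jk}\,dx.$$

For $\varphi=0$ this is the orthogonal DMPK model, where $\langle\ln g\rangle\sim-2L$ and $\ln\langle g\rangle\sim-L/2$ [4]. We assume $N\ge2$ and $\varphi>0$, and put

$$\lambda=(N^2-1)\varphi,\qquad \ell=\ln(1/\lambda).$$

The transfer matrix $M$ of the segment $[0,L]$ belongs to $U(N,N)$. The conductance of this segment is $g(L)=\|M_{++}^{-1}\|_2^2\le N$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

A closed wire occupies an interval $[x_-,x_+]\supset[0,L+1]$. Its boundary conditions are $\psi_-(x_\pm)=e^{i\alpha_\pm}\psi_+(x_\pm)$, with independent uniform phases. The substitution $\psi=M_{E=0}\,\chi$ turns (2.1) into a regular self-adjoint boundary problem with continuous coefficients. Let $E_k$ and $\psi_k$ be its eigenvalues and normalized eigenfunctions. The density of states is $N/\pi$, and the density correlator is

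$$p(L)=\frac\pi N\Big\langle\sum_{0\le E_k\le1}\rho_k(0)\rho_k(L)\Big\rangle,\qquad \rho_k(x)=\int_x^{x+1}|\psi_k|^2. \tag{2.2}$$

All statements about $p$ are uniform in $x_\pm$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

**Theorem 1.** *For every $N\ge2$ and $\varphi>0$, the following limits exist and coincide:*

$$\theta=-\lim_{L\to\infty}\frac{\ln p(L)}L=-\lim_{L\to\infty}\frac{\ln\langle g(L)\rangle}L.$$

**Theorem 2.** *For $N\ge2$, $0<\varphi\le1$ and all $L\ge1$,*

$$\frac c{\sqrt{1+\lambda}}\le\theta-\frac14\le\frac C{\sqrt{1+\lambda}},\qquad p(L)\le C\exp\Big[-\Big(\frac14+\frac c{\sqrt{1+\lambda}}\Big)L\Big].$$

**Theorem 3.** *There is an absolute $\lambda_0>0$ such that, for $N\ge2$, $0<\lambda\le\lambda_0$ and all $L\ge1$,*

$$\theta=\frac12-\frac{\lambda\ell^2}{96}+O(\lambda\ell^{19/10}),\qquad p(L)\le C\ell^2\exp\Big[-\Big(\frac12-\frac{\lambda\ell^2}{96}-C\lambda\ell^{19/10}\Big)L\Big].$$

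Two-scale localization would mean a tail $p(L)=e^{-L/4+o(L)}$ after the limit $N\to\infty$ at fixed $\lambda>0$. The bounds exclude such a tail, whichever of the limits $N\to\infty$ and $L\to\infty$ is taken first.

### B. Reduction to a compact diffusion

At fixed $E$, the transformation $\psi\to e^{-iE\sigma x}\psi$ removes the energy and preserves the law of the noise. We therefore put $E=0$.

The solutions that satisfy a unitary boundary condition on the left have $\psi_-=r\psi_+$, with $r(x)$ unitary. For these solutions define $T_{y,x}$ by $\psi_+(y)=T_{y,x}\psi_+(x)$, $y\le x$. Let $w(x)=T_{0,x}^\dagger w(0)$. In the Stratonovich sense,

$$dr=d\bar z-r\,dz\,r+i\,dh_-r-ir\,dh_+,\qquad dw=(i\,dh_+-r^\dagger d\bar z)w. \tag{2.3}$$

Denote the generator by $\mathcal G$, and put

$$\Gamma(f,f')=\mathcal G(ff')-f\mathcal Gf'-f'\mathcal Gf,\qquad\Gamma(f)=\Gamma(f,f).$$

Write $n=|w|^2$, $v=w/|w|$ and $t=|v^Trv|^2$. Appendix A shows that

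$$\mathcal Gn=0,\qquad\Gamma(\ln n)=2(1+t). \tag{2.4}$$

In particular, $n$ is a martingale. For $|w(0)|=1$ it also follows that

$$\langle|w(L)|^{2s}\rangle=e^{L\mathcal H_s}1,\qquad \mathcal H_s=\mathcal G+s\,\Gamma(\ln n,\cdot)-s(1-s)(1+t).$$

The operator $\mathcal H_s$ acts on functions of $(r,v)\in\mathcal F=U(N)\times\mathbb{CP}^{N-1}$. It is elliptic, because the group generated by $h_\pm$ is transitive on $\mathcal F$. It therefore has a simple principal eigenvalue $\Lambda(s)$, analytic in $s$, with a positive eigenfunction. Consequently, for $s>0$,

$$\langle\|T_{0,L}\|^{2s}\rangle\asymp e^{\Lambda(s)L}. \tag{2.5}$$

The constants here depend on $N,\varphi,s$, but not on $L$ or $r(0)$. We define

$$\theta=-\Lambda(\tfrac12),\qquad \mathcal L=\mathcal G+\tfrac12\Gamma(\ln n,\cdot),\qquad A(L)=\sup_{r(0),\,|w(0)|=1}\langle|w(L)|\rangle.$$

Since $\mathcal H_{1/2}=\mathcal L-(1+t)/4$, we have $1/4\le\theta\le1/2$.

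To measure the loss of reciprocity, introduce

$$W=\bar rr,\qquad Y=1-\tfrac12(W+W^\dagger)=\tfrac12(r-r^T)^\dagger(r-r^T),\qquad\omega=v^\dagger Wv,$$

$$a=1-t,\qquad b=v^\dagger Yv,\qquad D={\rm Tr}\,Y,\qquad D_0=D-2b.$$

The nonzero singular values of an antisymmetric matrix come in pairs. Hence $0\le b\le\|Y\|\le\min(2,D/2)$, and $D_0\ge0$.

Write $\mathcal L=\mathcal L_0+\mathcal D$ and $\Gamma=\Gamma_0+\Gamma_\varphi$, where the second terms come from $h_\pm$.

**Lemma 1.** *The backscattering gives*

$$\begin{aligned}
\mathcal L_0D&=-2D-D^2+2v^\dagger Y(2-Y)v=-2D_0-D^2-2v^\dagger Y^2v,\\
\mathcal L_0t&=2+2|\omega|^2-t(2D+2+6\,{\rm Re}\,\omega-4t),\\
\mathcal L_0a&=2D-2b-4a^2+O(aD),\\
\mathcal L_0b&=2D_0+O(D\sqrt a+D^2),\\
\Gamma_0(D)&=8\,{\rm Tr}\,Y^2(2-Y),\qquad \Gamma_0(D_0)\le CDD_0,\\
\Gamma_0(a)^{1/2}&=\sqrt{8t}\,a+O(\sqrt{aD}),\qquad\Gamma_0(a)\le C.
\end{aligned}$$

*The Dyson motion gives*

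$$\mathcal DD=2\varphi N(N-1-D),\qquad \mathcal Df=2\varphi(N-1-Nf)\quad(f=a,b),$$

*and $\Gamma_\varphi(f)\le C\varphi f$ for $f=a,b,D$.*

The proof is in Appendix A.

### C. The eigenfunction correlator

Fix a point $x_*$ of the closed wire. At this point, solutions obeying the left boundary condition have $\psi_-=r\psi_+$, and those obeying the right one have $\psi_-=\tilde r\psi_+$. Let $e^{i\beta_j(E)}$ and $\zeta_j(E)$ be analytic branches of eigenvalues and orthonormal eigenvectors of $\tilde r^\dagger r$. Let $\psi^{(j)}$ consist of the left and right solutions with $\psi_+(x_*)=\zeta_j$. Integrating the identity $\partial_x(\psi^\dagger\sigma\partial_E\psi)=i|\psi|^2$ on both sides of $x_*$ gives

$$\beta_j'(E)=-\|\psi^{(j)}\|_{L^2}^2.$$

Now replace $dz$ by $e^{-i\alpha}dz$ to the right of $x_*$, and $\alpha_+$ by $\alpha_++\alpha$. This preserves the law of the wire and the moduli of the right solutions, and it multiplies $\tilde r$ by $e^{i\alpha}$. The new energy levels solve $\beta_j(E)=\alpha$ modulo $2\pi$. Averaging over $\alpha$ and changing variables, we obtain for any nonnegative functional $F$

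$$\Big\langle\sum_{E_k\in I}F(|\psi_k|^2)\Big\rangle=\int_I\frac{dE}{2\pi}\Big\langle\sum_{j=1}^N\|\psi^{(j)}\|_{L^2}^2\,F\Big(\frac{|\psi^{(j)}|^2}{\|\psi^{(j)}\|_{L^2}^2}\Big)\Big\rangle. \tag{2.6}$$

Crossings of distinct branches affect a null set of $\alpha$. If branches coincide identically, the same identity shows that $L^2$-orthogonality and orthogonality of the $\zeta_j$ agree on their eigenspace. We shall use only that the $\zeta_j$ form an orthonormal basis.

**Lemma 2.** *We have $\Lambda(s)=\Lambda(1-s)$ for $0<s<1$. For $L\ge1$,*

$$p(L)\le\sqrt2\,A(L-1). \tag{2.7}$$

*Proof.* Take the wire $[0,L]$, $x_*=L$, $I=[-1,1]$ and $F=|\psi(0)|^{2s}|\psi(L)|^{2-2s}$. The sum on the right of (2.6) is $2\sum_j|T_{0,L}\zeta_j|^{2s}$, whose average is comparable to $e^{\Lambda(s)L}$. The reflection $x\to L-x$, $E\to-E$ preserves the law and exchanges $s$ with $1-s$. This proves the symmetry.

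For (2.7), take $x_*=L+1$ and put $\tilde\rho_j(x)=\int_x^{x+1}|T_{y,x_*}\zeta_j|^2dy$. Then

$$p(L)=\int_0^1dE\,\Big\langle\frac1N\sum_j\frac{\tilde\rho_j(0)\tilde\rho_j(L)}{\|\psi_+^{(j)}\|_{L^2}^2}\Big\rangle. \tag{2.8}$$

Each denominator is at least $\sqrt{\tilde\rho_j(0)\tilde\rho_j(L)}$. By the Cauchy–Schwarz inequality, the expression being averaged is at most $\sqrt{X(x_*)X'}$, where

$$X(x)=\frac1N\int_0^1\|T_{y,x}\|_2^2\,dy,\qquad X'=\frac1N\int_L^{L+1}\|T_{y,x_*}\|_2^2\,dy.$$

Condition on the wire up to $L$. By the martingale property, $X(x_*)$ and $X'$ have conditional means $X(L)$ and $1$. Hence $\langle\sqrt{X(x_*)X'}\rangle\le\langle\sqrt{X(L)}\rangle$.

Next condition on the wire up to $1$. Choose $w(1)$ complex Gaussian with covariance $N^{-1}\int_0^1T_{y,1}^\dagger T_{y,1}\,dy$, so that $X(L)=\mathbb E_w|w(L)|^2$. Complex Gaussian vectors satisfy $\mathbb E|w|^4\le2(\mathbb E|w|^2)^2$. Hölder's inequality then gives $\sqrt{X(L)}\le\sqrt2\,\mathbb E_w|w(L)|$. The average of the right side is at most $\sqrt2A(L-1)\langle\sqrt{X(1)}\rangle$, and $\langle X(1)\rangle=1$. ∎

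*Proof of Theorem 1.* The upper bound for $p$ follows from (2.5) and (2.7). For the conductance we use

$$T_{0,L}=(1+Kr(0))^{-1}M_{++}^{-1},\qquad K=M_{++}^{-1}M_{+-},\qquad\|K\|<1. \tag{2.9}$$

This gives $\sqrt g\le2\|T_{0,L}\|_2$. Since $g\le\sqrt{Ng}$, Eq. (2.5) bounds $\langle g\rangle$ as required. The lower bounds follow from $\Lambda'(1/2)=0$ and are proved in Appendix B. ∎

### D. The whole crossover

*Proof of Theorem 2.* For $\varphi\le1$ we have $\varphi N\le\sqrt{4\lambda/3}$, and Lemma 1 gives

$$\mathcal LD\le2\lambda-D^2,\qquad\Gamma(D)\le CD,\qquad\Gamma(t)\le C,$$

$$2-t(2D+8+2\varphi N)\le\mathcal Lt\le C-2Dt. \tag{2.10}$$

Fix a smooth nonincreasing function $\chi_0$ equal to $1$ on $[0,1]$ and to $2/y$ for $y\ge3$. Put

$$Q=Q_0\sqrt{1+\lambda},\qquad\chi(D)=Q^{-1}\chi_0(D/Q),\qquad Q_0\ge2.$$

Then $D\chi\le3$, $|\chi'|\le C\chi^2$ and $|\chi''|\le C\chi^3$. Wherever $\chi'\ne0$, we have $\mathcal LD\le-D^2/2$. Thus $G=(1+t)\chi(D)\le1$ satisfies

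$$\mathcal LG\ge2\chi+\tfrac12|\chi'|D^2-C\chi^{3/2}-C_1t\ge\frac2{3Q}-C_1t,$$

provided the absolute constant $Q_0$ is large.

Set $\varepsilon=\min(1/2,1/(8C_1))$ and $F=1-\varepsilon G\in[1/2,1]$. Then $(\mathcal L-t/4)F\le-(c/Q)F$, and so

$$A(L)\le2e^{-(1/4+c/Q)L}.$$

This proves the lower bound on $\theta$ and, by (2.7), the bound on $p$.

For the upper bound on $\theta$ we may assume $\lambda\ge1$. Let $\mu$ be the stationary law of $\mathcal L$. Jensen's inequality in the Feynman–Kac formula gives $\theta\le(1+\mu(t))/4$, and (2.10) gives $\mu(Dt)\le C$.

Put $Q'=\sqrt\lambda/8$. By Lemma 1, $\mathcal LD\ge\lambda/2$ for $D\le Q'$. Apply stationarity to $k(D/Q')$, where $k$ is smooth and nondecreasing, has slope one on $[0,1/2]$, and is constant beyond $1$. The result is $\mu(D\le Q'/2)\le C/\lambda$. Therefore

$$\mu(t)\le C/\lambda+2\mu(Dt)/Q'\le C/\sqrt\lambda.\qquad∎$$

### E. Weak fields

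Put $U=D+b$ and $R=D+a$. Near $R=0$, Lemma 1 has the triangular form

$$\mathcal LD_0\approx-6D_0+O(\lambda),\qquad\mathcal LU\approx2\lambda,\qquad\mathcal LR\approx\tfrac23(U-D_0)+2\lambda.$$

Neither $U$ nor $R$ has a restoring force in this approximation, and each of them contributes one logarithm. The precise statement, proved in Appendix C, is the following.

**Lemma 3.** *Let $\lambda\le\lambda_0$ and $\nu\ge0$. Suppose that a probability measure $\mu$ on $\mathcal F$ satisfies*

$$|\mu(\mathcal Lf+\tfrac14af-\nu f)|\le\lambda\sup|f|\qquad\text{for all }f\in C^2(\mathcal F). \tag{2.11}$$

*Then $\nu=\lambda\ell^2/96+O(\lambda\ell^{19/10})$.*

*Proof of Theorem 3.* Let $P_L=e^{L(\mathcal L+a/4)}$, so that $\langle|w(L)|\rangle=e^{-L/2}P_L1$. The left principal eigenmeasure satisfies (2.11) with $\nu=1/2-\theta$. This gives the formula for $\theta$.

Now fix an initial point $o\in\mathcal F$. The integral $\int_0^\infty e^{-\nu L}P_L1(o)\,dL$ decreases continuously from $\infty$ to $0$ for $\nu>1/2-\theta$. Choose $\nu$ so that it equals $1/\lambda$. Then

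$$\mu(f)=\lambda\int_0^\infty e^{-\nu L}P_Lf(o)\,dL$$

is a probability measure, and $\mu(\mathcal Lf+af/4-\nu f)=-\lambda f(o)$. Lemma 3 therefore applies to this $\nu$.

Since $a\ge0$, the function $P_L1(o)$ is nondecreasing in $L$. It follows that $P_L1(o)\le(\nu/\lambda)e^{\nu L}$. Taking the supremum over $o$ and using (2.7) completes the proof. ∎

## III. Brownian motion time and magnetic field

A uniform field $B$ adds a deterministic term $B\mathcal A$ to the forward propagation. Here $\mathcal A\ne0$ is the real symmetric matrix of the vector potential per unit field between the modes, made traceless by a choice of gauge. Strong time reversal invariant forward scattering converts this term into Dyson's motion. To show this, replace $h_\pm$ in (2.1) by

$$dh_+=\sqrt\kappa\,dH+B\mathcal A\,dx,\qquad dh_-=-\sqrt\kappa\,d\bar H+B\mathcal A\,dx, \tag{3.1}$$

where $H$ is a Hermitian Brownian motion of unit rate.

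**Proposition 4.** *Fix $N\ge2$, $\mathcal A$ and $\lambda>0$, and let $\kappa\to\infty$ with*

$$\lambda=\frac{4B^2}\kappa\,\frac{{\rm Tr}\,\mathcal A^2}N. \tag{3.2}$$

*For large $\kappa$ and all $L\ge1$, both $p(L)$ and $\langle g(L)\rangle$ in the model (3.1) are at most $C\exp[-(\theta-C\kappa^{-1/2})L]$. Here $\theta$ is the rate of Section II, and $C$ depends on $N,\mathcal A,\lambda$.*

*Proof.* We use the standard method of perturbed test functions. Let $E_\alpha$ be an orthonormal basis of the Hermitian matrices. Let $\mathcal K_\alpha$ and $\mathcal V_\alpha$ be the vector fields on $\mathcal F$ with $(h_+,h_-)=(E_\alpha,-\bar E_\alpha)$ and $(E_\alpha,\bar E_\alpha)$, respectively. Then $\mathcal D=\frac\varphi4\sum(\mathcal K_\alpha^2+\mathcal V_\alpha^2)$. In the model (3.1), $\mathcal H_{1/2}$ is replaced by

$$\widetilde{\mathcal H}=\kappa\mathcal K+\sqrt\kappa\,\mathcal V+\mathcal L_0-\tfrac14(1+t),\qquad\mathcal K=\tfrac12\sum\mathcal K_\alpha^2,$$

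where $\mathcal V$ corresponds to $h_+=h_-=B\mathcal A/\sqrt\kappa$.

The principal eigenfunction $F$ of $\mathcal H_{1/2}$ is unique. It is therefore invariant under the group $U(N)$ generated by the $\mathcal K_\alpha$. The function $\mathcal VF$ transforms in the adjoint representation, so $F_1=\mathcal VF/N$ solves $\mathcal KF_1=-\mathcal VF$.

The field with $h_+=h_-=1$ vanishes on $\mathcal F$. The group average of $\mathcal VF_1$ is thus

$$\frac{B^2\,{\rm Tr}\,\mathcal A^2}{\kappa N(N^2-1)}\sum_\alpha\mathcal V_\alpha^2F=\mathcal DF.$$

Hence $\mathcal KF_2=\mathcal DF-\mathcal VF_1$ has a smooth solution. For large $\kappa$, the function $\tilde F=F+\kappa^{-1/2}F_1+\kappa^{-1}F_2$ is positive and obeys $\widetilde{\mathcal H}\tilde F=(-\theta+O(\kappa^{-1/2}))\tilde F$. This bounds $A(L)$. The proofs of (2.7) and (2.9) apply without change. ∎

## IV. Validity and limits of the results

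The immediate onset of unitary statistics found in [1] does not extend to the decay of the averages in this wire. With (3.2), a weak field changes the rate by an amount proportional to $B^2\ln^2B$. The dependence is not analytic, but it is continuous. Theorem 1 also removes, at the level of decay rates, the distinction between open and closed wires proposed in [8].

The theorems concern the isotropic model (2.1). In the pure symmetry classes, the thick DMPK wire is equivalent to the one-dimensional $\sigma$-model [17]. We have not proved that equivalence in the crossover, and we make no statement about lattice Anderson models. Proposition 4 is a statement at fixed $N$. Finally, we have not shown that $\theta$ or $p(L)$ converges as $N\to\infty$ at fixed $\lambda$; our bounds hold for every limit point.

## Appendix A: Calculation of the drifts and covariances

For a fixed symmetric matrix $z$, let $Z$ be the part of the vector field (2.3) that is linear in $z$:

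$$Zr=-rzr,\qquad Z\bar r=z,\qquad Zw=0,\qquad Z\bar w=-r^Tz\bar w.$$

Let $\bar Z$ be its conjugate. The Gaussian average $\mathbb E$ over $z$ is evaluated by

$$\mathbb E(x^Tzy)(x'^T\bar zy')=(x^Tx')(y^Ty')+(x^Ty')(y^Tx'),\qquad \mathbb E\,\bar zXz={\rm Tr}\,X+X^T.$$

The averaged commutator $\mathbb E[Z,\bar Z]$ is a multiple of the generator of $w\to e^{i\alpha}w$, $r\to e^{-2i\alpha}r$. All functions below are invariant under this rotation. On them, the backscattering part of the generator is $\mathcal G_0=\mathbb EZ\bar Z=\mathbb E\bar ZZ$. Moreover $\Gamma_0(f,f')=\mathbb E(Zf\,\bar Zf'+\bar Zf\,Zf')$.

Put $u=rw$, $u'=r^Tw$, $q=w^Trw$ and $m=w^\dagger Ww$. We have $Zu=-rzu$, $\bar Zu=0$, $\bar Zu'=(1-W^T)\bar zw$ and $Z(Ww)=(1-W)zu$. The first derivatives are

$$\begin{aligned}
Zn&=-w^\dagger zu,& ZD&=-{\rm Tr}\,zr(1-W),\\
Zq&=-u'^Tzu,&\bar Zq&=-w^T\bar zWw,\\
Zm&=w^\dagger z(1-\bar W)u-w^\dagger Wzu,\qquad&\bar Zm&=-u'^\dagger\bar zWw.
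\end{aligned}$$

We differentiate once more and contract, using the unitarity of $r$ and the reality of ${\rm Tr}\,W$. This gives

$$\mathcal G_0n=0,\qquad\mathcal G_0q=-Dq,\qquad\mathcal G_0m=2n-2(D+1)m,\qquad\mathcal G_0D=-2D-D^2.$$

For $X=r(1-W)$ one has $X+X^T=r(1-W)(1-W^{\dagger2})$. The covariances are therefore

$$\begin{aligned}
\Gamma_0(n)&=2(n^2+|q|^2),&\Gamma_0(q,\bar q)&=2(n^2+|m|^2),\\
\Gamma_0(n,q)&=(2n+m+\bar m)q,\qquad&\Gamma_0(n,D)&=4w^\dagger Y(2-Y)w,
\end{aligned}$$

$$\Gamma_0(n,m)=m^2+2nm-n^2+2|q|^2-4\,{\rm Re}(\bar q\,w^TrYw),$$

$$\Gamma_0(D)=\|X+X^T\|_2^2=8\,{\rm Tr}\,Y^2(2-Y).$$

Since $h_\pm$ leave $n$ unchanged, (2.4) follows.

Now apply the chain rule to $t=|q|^2/n^2$ and $b=1-{\rm Re}\,m/n$, and evaluate at $n=1$. We obtain the stated formulas for $\mathcal L_0D$ and $\mathcal L_0t$, together with

$$\begin{aligned}
\mathcal L_0a&=2D-2b-4a^2-2aD+6ab-2|1-\omega|^2,\\
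\mathcal L_0b&=2D-2b-2Db-ab+\tfrac12{\rm Re}(1-\omega)^2-2\,{\rm Re}(\bar q\,u'^TYv).
\end{aligned}$$

Decompose $u=q\bar v+\eta$ and $u'=q\bar v+\eta'$. The vectors $\eta,\eta'$ are orthogonal to $\bar v$, with

$$|\eta|^2=|\eta'|^2=a,\qquad|\eta-\eta'|^2=2b,\qquad1-\omega=\eta'^\dagger(\eta'-\eta).$$

Hence $|1-\omega|^2\le2ab$ and $\bar q\,u'^TYv=tb+O(D\sqrt a)$. This proves the estimates for $\mathcal L_0a$ and $\mathcal L_0b$.

Using $\bar Wu'=u$, we find

$$Za=\bar q\,\eta'^Tz\eta+\bar v^Tz\big[a(u-\eta')+(1-\bar W)\eta'\big].$$

This has bounded variance. Since $\|1-W\|^2\le D$, it differs by $O(\sqrt{aD})$ in $L^2$ from $\bar q\,\eta^Tz\eta+aq\,\bar v^Tz\bar v$. These two terms are orthogonal, and each has variance $2ta^2$. The claims about $\Gamma_0(a)=2\mathbb E|Za|^2$ follow.

For $\Gamma_0(D_0)$, follow the flow of $Z+\bar Z$ with $\|z\|_2=1$ for times $|\tau|\le1$. The matrix $\Delta=r-r^T$ obeys $\dot\Delta=-\Delta zr-r^Tz\Delta$. The first two derivatives of $r$ (in operator norm) and of $v$ are bounded. Thus $D_0=\frac12\|\Delta\|_2^2-|\Delta v|^2$ has second derivative $O(D)$, and

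$$0\le D_0(\tau)\le D_0+\tau\dot D_0+CD\tau^2.$$

Taking $|\tau|=\sqrt{D_0/D}$ gives $|\dot D_0|\le C\sqrt{DD_0}$; at $D_0=0$ the derivative vanishes by minimality. The covariance of $z$ is bounded with respect to $\|\cdot\|_2$, so $\Gamma_0(D_0)\le CDD_0$.

Finally, the Dyson noise has the contractions $\mathbb Eh^2=\varphi N$ and $\mathbb E\,hX\bar h=\varphi X^T$. Each of $h_\pm$ therefore contributes $\varphi N(1-{\rm Tr}\,W)$, $\varphi(1-Nt)$ and $\varphi(1-N\omega)$ to the drifts of ${\rm Tr}\,W$, $t$ and $\omega$. The norms $|\eta|$, $|\Delta v|$ and $\|\Delta\|_2$ change at a rate at most $C\|h\|_2$, which bounds $\Gamma_\varphi$. This proves Lemma 1. ∎

## Appendix B: Lower bounds in Theorem 1

In this appendix, constants may depend on $N$, $\varphi$ and the auxiliary exponents. By Lemma 2,

$$\Lambda(\tfrac12\pm\delta)=-\theta+O(\delta^2). \tag{B1}$$

*Conductance.* Let $0<s<1/2$, and take $r(0)=e^{i\alpha}$ in (2.9). For a unit vector $y$, the function $f(\zeta)=y^\dagger(1+\zeta K)^{-1}y$ has positive real part on the closed unit disc, and $f(0)=1$. Since ${\rm Re}\,f^{2s}\ge\cos(\pi s)|f|^{2s}$, the circular mean of $|f|^{2s}$ is at most $1/\cos\pi s$. This is Kolmogorov's inequality.

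By polarization, the mean of $\|(1+e^{i\alpha}K)^{-1}\|^{2s}$ is bounded. Equations (2.5) and (2.9) now give $\langle g^s\rangle\asymp e^{\Lambda(s)L}$. The convexity of $\ln\langle g^s\rangle$ in $s$ implies

$$\liminf_{L\to\infty}L^{-1}\ln\langle g\rangle\ge\Lambda(s)+(1-s)\Lambda'(s).$$

The right side tends to $-\theta$ as $s\uparrow1/2$.

*Correlator.* Let $x_*=L+1$ and $\varepsilon>0$, and condition on the wire to the left of $0$. For an integer $k\in[0,x_*]$, Eq. (2.5) and the factorization $T_{0,x_*}=T_{0,k}T_{k,x_*}$ give

$$\begin{aligned}
\big\langle\|T_{0,x_*}\|;\ \|T_{0,x_*}\|<e^{-\varepsilon L}\big\rangle&\le Ce^{-2\delta\varepsilon L+\Lambda(1/2-\delta)L},\\
\big\langle\|T_{0,x_*}\|;\ \|T_{k,x_*}\|>e^{\varepsilon L}\big\rangle&\le Ce^{-2\delta\varepsilon L-\theta k+\Lambda(1/2+\delta)(x_*-k)}.
\end{aligned}$$

For small $\delta$, Eq. (B1) makes the sum of these terms negligible compared with $\langle\|T_{0,x_*}\|\rangle\asymp e^{-\theta L}$. Hence, with probability at least $ce^{-(\theta+\varepsilon)L}$,

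$$\|T_{0,x_*}\|\ge e^{-\varepsilon L},\qquad\max_k\|T_{k,x_*}\|\le e^{\varepsilon L}.$$

The norms $\|T_{y,x}^{\pm1}\|$ are bounded by the norm of the transfer matrix from $y$ to $x$. The supremum of the latter over a bounded interval has all moments. After discarding an event of superexponentially small probability, we may therefore also assume $\|T_{y,x}^{\pm1}\|\le e^{\varepsilon L}$ whenever $0\le y\le x\le x_*$ and $x-y\le1$.

The parts of the wire outside $[0,x_*]$ contribute quadratic forms $\mathcal Q_-$ and $\mathcal Q_+$, in $\psi_+(0)$ and $\psi_+(x_*)$, to $\|\psi_+\|_{L^2}^2$. Here $\mathcal Q_-=\int_{x_-}^0T_{y,0}^\dagger T_{y,0}\,dy$. Splitting into unit intervals gives

$$\langle\|\mathcal Q_-\|^{1/2}\rangle\le C\sum_{k\ge0}e^{-\theta k}\le C,$$

and the same holds for $\mathcal Q_+$ by reflection. So each form is bounded by a constant with probability at least $1/2$. The first is fixed by the conditioning, and the second is independent of the other events.

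On the intersection of all these events, choose $j$ with $|T_{0,x_*}\zeta_j|\ge N^{-1/2}e^{-\varepsilon L}$. Then

$$\tilde\rho_j(0)\ge ce^{-4\varepsilon L},\qquad\tilde\rho_j(L)\ge e^{-2\varepsilon L},\qquad\|\psi_+^{(j)}\|_{L^2}^2\le CLe^{4\varepsilon L}.$$

By (2.8), $p(L)\ge cL^{-1}e^{-(\theta+11\varepsilon)L}$ for large $L$. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

## Appendix C: Proof of Lemma 3

Write $\hat x=\min(x,1)$, and recall that $U=D+b$ and $R=D+a$. Define

$$J_1=\mu(\hat D),\qquad J_2=\mu(\hat R^{9/8}),\qquad J_3=\mu(\hat D^{3/4}\hat R^{1/2}).$$

Since $\nu\ge0$, every test function with $0\le f\le C$ satisfies

$$\mu\big(-(\mathcal L+a/4)f\big)\le C\lambda. \tag{C1}$$

We repeatedly use $\mathcal Lk(f)=k'\mathcal Lf+\frac12k''\Gamma(f)$. By Lemma 1, the Dyson drifts of $D,D_0,U,R$ are at most $2\lambda$, and $\mathcal DU=2\lambda+O(\lambda U)$.

**Step 1.** For $0<\delta\le1/8$ we claim that

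$$J_3\le C(\lambda\delta^{-1/2}+\delta^{1/8}J_2). \tag{C2}$$

Let $y$ be an eigenvalue of $Y$ that maximizes $y(2-y)$. The pairing of eigenvalues gives $\Gamma_0(D)\ge16y^2(2-y)$. Thus, for $D>0$,

$$\mathcal L_0D-\frac{\Gamma_0(D)}{4D}\le-2D-D^2+2y(2-y)\Big(1-\frac{2y}D\Big)\le-\tfrac32D-D^2.$$

We also have $\mathcal L_0D\le-D^2$. Take $f=k(D+\delta)-k(\delta)$ with $k(x)=\sqrt{x/(1+x)}$. Since $k''\le-k'/(2x)$, a convex combination of the two inequalities gives

$$\mathcal L_0f\le-k'(D+\delta)\Big(\frac{3D^2}{2(D+\delta)}+D^2\Big).$$

By concavity, $\mathcal Df\le\lambda\delta^{-1/2}$.

- For $D\ge3\delta$, the bound on $\mathcal L_0f$ is at most $-\frac38k(D+\delta)$. Hence $-(\mathcal L_0+a/4)f\ge c\hat D^{1/2}$.
- For $D<3\delta$, both $af\le aD/(2\sqrt\delta)$ and $\hat D^{3/4}\hat R^{1/2}$ are at most $C\delta^{1/8}\hat R^{9/8}$.

Now (C1) gives (C2).

**Step 2.** We claim that

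$$J_2\le C(\lambda+J_1). \tag{C3}$$

Take $f=k(R)$, where $k$ is bounded, concave and nondecreasing, with $k(R)=R-R^{9/8}/4$ on $[0,2]$. This is a $C^2$ function on $\mathcal F$, because $R$ is smooth and nonnegative. Lemma 1 gives

$$\mathcal LR\le-4a^2+C\hat D+2\lambda,\qquad\Gamma(R)\ge4ta^2-CRD.$$

For $D\le1$ we have $k'\ge1/2$ and $k''=-cR^{-7/8}$. Therefore

$$-(\mathcal L+a/4)f\ge a^2+c\,ta^2R^{-7/8}-C(D+\lambda)\ge cR^{9/8}-C(D+\lambda).$$

The last step uses $a\le R^{7/8}$, $a+t=1$ and $a^2\ge R^2-2RD$. For $D>1$, the left side is at least $-C$. This proves (C3).

**Step 3.** We claim that

$$J_1\le C(\lambda\ell+J_3). \tag{C4}$$

Take $f=k(D)$, where $k$ is bounded, concave and nondecreasing, with $k(0)=0$ and $k'(D)=-\ln(D+\lambda)$ on $[0,1/4]$. Everywhere, $af\le C\hat D^{3/4}\hat R^{1/2}$ and $\mathcal Lf\le2\lambda\ell$.

For $D\le1/4$ we have $k'\ge1$ and $\Gamma_0(D)\ge16b^2$, so

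$$2\lambda\ell-\mathcal Lf\ge2D_0+\frac{8b^2}{D+\lambda}\ge\frac{D^2}{D+\lambda}\ge D-\lambda.$$

Since $\mu(D>1/4)\le CJ_3$, Eq. (C4) follows.

**Step 4.** Combine (C2)–(C4) with a small absolute $\delta$. Then use (C2) again with $\delta=\ell^{-8/5}$. This gives

$$J_1+J_2\le C\lambda\ell,\qquad J_3\le C\lambda\ell^{4/5}. \tag{C5}$$

Next, $\mathcal LD_0\le-6D_0+2\lambda+C(D\sqrt a+D^2)$. Apply (C1) to $k(D_0)$, with $k$ concave, equal to the identity on $[0,1]$, and constant beyond $2$. Wherever $k'\ne0$ we have $D\le6$. Hence

$$\mu(\hat D_0)\le C(\lambda+J_3)\le C\lambda\ell^{4/5}. \tag{C6}$$

Taking $f=1$ in (2.11) gives

$$\nu=\tfrac14\mu(a)+O(\lambda). \tag{C7}$$

By (C5), both $\nu$ and $\mu(\hat R)$ are $O((\lambda\ell)^{8/9})$. The two remaining test functions satisfy $0\le f\le C\ell^2(\hat R+\lambda)$. For them $\nu\mu(f)=O(\lambda)$, and (2.11) becomes

$$\mu(\mathcal Lf)=-\tfrac14\mu(af)+O(\lambda). \tag{C8}$$

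**Step 5.** Put $l=-\ln(U+\lambda)$. Take $f=(U+\lambda)l^2$ for $U\le1/4$, and continue it smoothly, with uniformly bounded derivatives, to a constant for $U\ge1/2$. The region $U>1/4$ and the term $\mu(af)$ contribute $O(\lambda+J_3)$ to (C8).

We have $2b^2\le{\rm Tr}\,Y^2\le D^2/2$ and $U=(3D-D_0)/2$. On $U\le1/4$, Lemma 1 therefore gives

$$\mathcal LU=2\lambda+O(\lambda D+D\sqrt R),\qquad \Gamma(U)=8U^2+O\big(D\sqrt{DD_0}+D^3+\lambda D\big).$$

It follows that

$$\begin{aligned}
\mathcal Lf&=(l^2-2l)\mathcal LU+\frac{1-l}{U+\lambda}\Gamma(U)\\
&=2\lambda l^2-8Ul+O\big(\lambda\ell+D+\ell\sqrt{DD_0}+D^{3/4}R^{1/2}\big).
\end{aligned}$$

By (C5), (C6) and the Cauchy–Schwarz inequality, the error has mean $O(\lambda\ell^{19/10})$.

By (C5), $U\le\lambda\ell^2$ with probability $1-O(1/\ell)$. Hence $\mu(l^2;\,U\le1/4)=\ell^2+O(\ell\ln\ell)$, and we conclude that

$$\mu(Ul;\ U\le\tfrac14)=\tfrac14\lambda\ell^2+O(\lambda\ell^{19/10}). \tag{C9}$$

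**Step 6.** Put $l'=-\ln(R+\lambda)$. Take $f=(R+\lambda)l'$ for $R\le1/4$, continued as in Step 5. The region $R>1/4$ and the term $\mu(af)$ contribute $O(\lambda+J_2)$ to (C8). On $R\le1/4$,

$$\mathcal LR=2b+O(\lambda+R^2),\qquad\Gamma(R)=8R^2+O\big(R\sqrt{RD}+R^3+\lambda R\big).$$

Thus

$$\mathcal Lf=(l'-1)\mathcal LR-\frac{\Gamma(R)}{2(R+\lambda)}=2bl'-4R+O\big(\lambda\ell+\sqrt{RD}+R^{9/8}\big).$$

Taking the mean gives

$$4\mu(\hat R)=2\mu(bl';\ R\le\tfrac14)+O\Big(\lambda\ell+\sqrt{\lambda\ell\,\mu(\hat R)}\Big). \tag{C10}$$

Since $l'\le\ell$, this first shows that $\mu(\hat R)\le C\lambda\ell^2$. The error in (C10) is then $O(\lambda\ell^{3/2})$.

It remains to compare (C10) with (C9). We have $3b=U-D_0$, and the contribution of $D_0$ is $O(\lambda\ell^{9/5})$ by (C6). Since $U\le3R/2$,

$$U|l-l'|\le U|\ln(R/U)|\le C\sqrt{RD},$$

which contributes $O(\lambda\ell^{3/2})$. The two regions of integration differ only where $R\ge1/6$. There the integrands are bounded, and the contribution is $O(J_2)$. Therefore

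$$\mu(\hat R)=\tfrac12\cdot\tfrac13\cdot\tfrac14\,\lambda\ell^2+O(\lambda\ell^{19/10}).$$

Finally $0\le\hat R-a\le\hat D$, so (C7) gives $\nu=\lambda\ell^2/96+O(\lambda\ell^{19/10})$. ∎
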